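\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\cS}{\mathcal S}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\be}{\mathbf e}
\newcommand{\bW}{\mathbf W}
\newcommand{\bH}{\mathbf H}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bI}{\mathbf I}
\newcommand{\one}{\mathbf 1}

\title{Regular simplex tensors: two test vectors and a short conjecture proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
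\maketitle

\begin{abstract}
The robust eigenvectors of a symmetric tensor are those that the tensor power method finds reliably. Muller, Robeva and Usevich conjectured that, for the tensor of order $m$ generated by the $n$ vertices of a regular simplex, only the vertices can be robust. Wang proved this for all $m,n\ge3$ by sorting the critical points of an optimization model into families and analyzing the projected Hessian on each family. This paper gives a much shorter proof. At every eigenvector that is not a vertex up to sign, we write down one tangent direction of nonnegative curvature. The direction has two or three nonzero frame coordinates, and Rolle's theorem gives the sign of the curvature. It follows that, up to sign, the robust eigenvectors are exactly the vertices, except that there are none when $(m,n)$ is $(3,3)$, $(3,4)$ or $(4,3)$. The same directions also identify the local maximizers of the model.
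\end{abstract}

\section{Introduction}

Eigenpairs of symmetric tensors were introduced by Lim \cite{Lim} and Qi \cite{Qi}. A standard way to compute one is the tensor power method \cite{KR}, and the stable fixed points of this iteration are called robust eigenvectors. For a tensor generated by an orthonormal basis, they are the basis vectors \cite{AGHKT}.

Muller, Robeva and Usevich \cite{MRU} replaced the basis by an equiangular tight frame. For the frame formed by the vertices of a regular simplex, they conjectured that the generators are again the only robust eigenvectors. Czapli\'nski, Raasch and Steinberg \cite{CRS} settled the case of the triangle. Wang \cite{Wang}, following the preprints \cite{Wang23,WGZ}, proved the conjecture in general.

The theorem proved here is Wang's. Our contributions concern its proof:
\begin{itemize}
\item Two explicit test vectors replace the classification of the critical points and the spectral analysis of their Hessians.
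\item Critical points with three distinct frame coordinates, the hardest case in \cite{Wang}, are handled by the single identity \eqref{key}. It requires no information about the values of the coordinates or their multiplicities.
\item The proof is self-contained and uses only elementary calculus and linear algebra.
\end{itemize}
As in \cite{Wang}, the simplex has $n$ vertices in $\R^{n-1}$. In \cite{MRU,CRS} the letter $n$ denotes the dimension instead.

Section~\ref{pre} gives the definitions, the main theorem and its history. Section~\ref{relation} relates robustness to curvature. Section~\ref{landscape} states the curvature result, Section~\ref{prooflandscape} proves it, and Section~\ref{proofmain} deduces the main theorem. Section~\ref{conclusion} concludes. The Appendix shows that the two usual definitions of robustness agree for these tensors.

\section{Preliminaries}\label{pre}

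All vectors and tensors are real. We write $\be_i$ for the standard basis vectors of $\R^n$, $\one$ for their sum, $\bw^{\circ m}$ for the $m$-fold outer power of $\bw$, and $\rho$ for the spectral radius. Contracting a symmetric tensor $\cS$ of order $m$ with $m$, $m-1$ or $m-2$ copies of $\bv$ gives the scalar $\cS\bv^m$, the vector $\cS\bv^{m-1}$ or the symmetric matrix $\cS\bv^{m-2}$.

\subsection{Optimization theory of tensor eigenpairs}

\begin{definition}[Eigenpair]
A pair $(\lambda,\bv)$ with $\|\bv\|=1$ is an eigenpair of $\cS$ if $\cS\bv^{m-1}=\lambda\bv$. The eigenpairs $(\lambda,\bv)$ and $((-1)^m\lambda,-\bv)$ are called sign equivalent.
\end{definition}

The eigenvectors are the critical points of $f(\bv)=\cS\bv^m$ on the unit sphere, and $\lambda=f(\bv)$. At an eigenpair, put
\begin{equation}\label{hessian}
\bH=(m-1)\cS\bv^{m-2}-\lambda\bI .
\end{equation}
For a unit vector $\bx\perp\bv$, the second derivative of $f(\bv\cos\theta+\bx\sin\theta)$ at $\theta=0$ is $m\,\bx\T\bH\bx$. We therefore call $\bx\T\bH\bx$ the curvature in the direction $\bx$.

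\subsection{Robust eigenpairs}

The tensor power method iterates the map $\phi(\bx)=\cS\bx^{m-1}/\|\cS\bx^{m-1}\|$. Its fixed points are the eigenvectors with $\lambda>0$. By the chain rule, its Jacobian matrix at such a point is
\begin{equation}\label{jacobian}
\bJ=\frac{m-1}{\lambda}(\bI-\bv\bv\T)\,\cS\bv^{m-2}
=\frac{m-1}{\lambda}\bigl(\cS\bv^{m-2}-\lambda\bv\bv\T\bigr).
\end{equation}
This matrix is symmetric, and $\bJ\bv=\mathbf 0$.

\begin{definition}[Robust eigenpair]\label{defrobust}
An eigenpair with $\lambda>0$ is robust if $\rho(\bJ)<1$.
\end{definition}

Robustness is understood up to sign equivalence. For odd $m$ one takes the representative with $\lambda>0$, and for even $m$ both representatives have the same $\bJ$. Eigenpairs with $\lambda=0$ are excluded, since $\phi$ is undefined there.

\begin{remark}
Definition~\ref{defrobust} is the criterion used in \cite{Wang}. In \cite{MRU}, a fixed point is called robust if it attracts all nearby starting points. For a general map this is a weaker requirement. For the tensors studied here the two are equivalent (Lemma~\ref{attract}), so the main theorem holds under either definition.
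\end{remark}

\subsection{Regular simplex frame and tensor}

\begin{definition}[Regular simplex tensor]
Let $m,n\ge3$. A regular simplex frame is a matrix $\bW=(\bw_1,\dots,\bw_n)$ whose columns are unit vectors in $\R^{n-1}$ with $\bw_i\T\bw_j=-1/(n-1)$ for $i\ne j$. Its regular simplex tensor is $\cS=\sum_{i=1}^n\bw_i^{\circ m}$.
\end{definition}

From now on $\cS$ is this tensor. Thus
\begin{equation}\label{contract}
\cS\bv^{m-1}=\sum_{i=1}^n(\bw_i\T\bv)^{m-1}\bw_i,\qquad
\cS\bv^{m-2}=\sum_{i=1}^n(\bw_i\T\bv)^{m-2}\bw_i\bw_i\T .
\end{equation}
With $\kappa=n/(n-1)$, the frame satisfies
\begin{equation}\label{frame}
\bW\T\bW=\kappa\Bigl(\bI-\frac1n\one\one\T\Bigr),\qquad
\bW\one=\mathbf 0,\qquad
\bW\bW\T=\sum_{i=1}^n\bw_i\bw_i\T=\kappa\bI .
\end{equation}
The first identity restates the definition and gives $\|\bW\one\|^2=0$. The third holds because $\bW\bW\T$ and $\bW\T\bW$ have the same nonzero eigenvalues, namely $\kappa$ with multiplicity $n-1$.

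\subsection{Main focus of this work}

\begin{theorem}[Wang \cite{Wang}]\label{main}
Let $\cS$ be a regular simplex tensor with $m,n\ge3$.
\begin{enumerate}
\item[(1)] If $(m,n)$ is $(3,3)$, $(3,4)$ or $(4,3)$, then $\cS$ has no robust eigenpair.
\item[(2)] Otherwise its robust eigenvectors are exactly $\bw_1,\dots,\bw_n$, up to sign equivalence.
\end{enumerate}
\end{theorem}

(1) \emph{Existing works.} Robustness of the frame vectors for $m+n\ge8$ was proved in \cite{MRU}, so the substance of the theorem is the exclusion of all other eigenvectors. This was done for $n=3$ in \cite{CRS} and in general in \cite{Wang}. A related problem, the determination of the extreme $\ell_p$ norms of zero-sum unit vectors, was solved in \cite{Zhang,Arulandu}. It includes the global maximum of $f$ for even $m$, but knowing that maximum does not exclude further robust eigenvectors.

(2) \emph{Difficulty of the strategy in \cite{Wang}.} The frame coordinates $\bw_i\T\bv$ of an eigenvector take two or three distinct values, and in the latter case no general formula for them is available. Wang treats this case by finding the inertia of a rank-three correction to a diagonal matrix and applying Weyl's inequalities. The multiplicities $(1,n-2,1)$ escape that argument. They require a comparison of polynomial coefficients and a further block matrix computation.

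(3) \emph{Ideas taken from earlier work.} The passage from robustness to curvature and the use of frame coordinates come from \cite{Wang}, and both are reproved below. The test vector $\be_i-\be_j$ is standard. It is implicit in \cite{Wang} and explicit in \cite{Zhang,Arulandu}. Our second test vector is tangent to the circle on which three coordinates move with fixed sum and fixed sum of squares, a motion familiar from the equal variable method \cite{Cirtoaje}. We find the sign of its curvature by the classical Rolle argument for Hermite interpolation.

\section{Relation between robustness and curvature}\label{relation}

One direction of nonnegative curvature is enough to rule out robustness.

\begin{lemma}\label{onedirection}
Let $(\lambda,\bv)$ be an eigenpair with $\lambda>0$. If $\bx\T\bH\bx\ge0$ for some nonzero $\bx\perp\bv$, then $\rho(\bJ)\ge1$.
\end{lemma}

\begin{proof}
By \eqref{hessian} and \eqref{jacobian},
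\begin{equation}\label{JH}
\bJ\bx=\bx+\lambda^{-1}\bH\bx\qquad(\bx\perp\bv).
\end{equation}
Hence $\bx\T\bJ\bx\ge\|\bx\|^2$, so the symmetric matrix $\bJ$ has an eigenvalue that is at least $1$.
\end{proof}

\section{Optimization landscape}\label{landscape}

Such a direction exists at every eigenvector outside the frame.

\begin{theorem}\label{curvature}
Let $m,n\ge3$, and let $(\lambda,\bv)$ be an eigenpair of $\cS$ with $\bv\notin\{\pm\bw_1,\dots,\pm\bw_n\}$.
\begin{enumerate}
\item[(1)] There is a nonzero $\bx\perp\bv$ with $\bx\T\bH\bx\ge0$.
\item[(2)] If $(m,n)\ne(4,3)$, then $\bx$ can be chosen so that $\bx\T\bH\bx>0$.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{main} uses only part (1). Part (2) will give the local maximizers of $f$.

\section{Proof of Theorem~\ref{curvature}}\label{prooflandscape}

We first write the curvature as a diagonal form in the frame coordinates. We then choose a test vector according to whether these coordinates take two values or more.

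\subsection{Reformulation in frame coordinates}

Put $\bu=\bW\T\bv$, $\alpha=\lambda/\kappa$ and $\beta=\frac1n\sum_iu_i^{m-1}$, and define
\[
p(t)=t^{m-1}-\alpha t-\beta,\qquad Q(\by)=\sum_{i=1}^np'(u_i)\,y_i^2 .
\]
Call $\by\in\R^n$ a \emph{test vector} if $\by\ne\mathbf 0$ and $\sum_iy_i=\sum_iu_iy_i=0$.

\begin{lemma}\label{reform}
The coordinates $u_i$ are roots of $p$ and are not all equal. For every test vector $\by$ there is a nonzero $\bx\perp\bv$ with $\bx\T\bH\bx=Q(\by)$.
\end{lemma}

\begin{proof}
Apply $\bW\T$ to the eigenvector equation $\sum_iu_i^{m-1}\bw_i=\lambda\bv$. By \eqref{frame} this gives $\kappa(u_i^{m-1}-\beta)=\lambda u_i$, that is, $p(u_i)=0$. The $u_i$ are not all equal because $\sum_iu_i=0$ and $\sum_iu_i^2=\kappa$.

Given $\by$, let $\bx=\bW\by/\kappa$. Then $\bW\T\bx=\by\ne\mathbf 0$ and $\bv\T\bx=\bu\T\by/\kappa=0$. Since $\lambda\bI=\alpha\sum_i\bw_i\bw_i\T$, equations \eqref{hessian} and \eqref{contract} give $\bH=\sum_ip'(u_i)\bw_i\bw_i\T$. Hence $\bx\T\bH\bx=Q(\by)$.
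\end{proof}

For part (1) it remains to find a test vector with $Q(\by)\ge0$.

\subsection{Exactly two distinct values}\label{two}

By Rolle's theorem, $p'(t)=(m-1)t^{m-2}-\alpha$ vanishes strictly between the two values. The function $p'$ is strictly increasing for odd $m$ and strictly convex for even $m$. In both cases it is positive at one of the two values. Call that value $a$ and the other $b$.

If $a$ occurred only once, say in position $j$, then $\bu=(a-b)\be_j+b\one$ and $\kappa\bv=\bW\bu=(a-b)\bw_j$. This would give $\bv=\pm\bw_j$, contrary to hypothesis. So $u_i=u_j=a$ for some $i\ne j$. Then $\by=\be_i-\be_j$ is a test vector, and
\[
Q(\by)=2p'(a)>0 .
\]

\subsection{At least three distinct values}\label{three}

Relabel so that $u_1,u_2,u_3$ are distinct. By Rolle's theorem $p'$ has two distinct real zeros, so $m$ is even.

Let $\ell_1,\ell_2,\ell_3$ be the Lagrange quadratics for these three points, so that $\ell_i(u_j)=\delta_{ij}$. Let $y_i$ be the leading coefficient of $\ell_i$ for $i\le3$, and let $y_i=0$ for $i>3$. For example, $y_1=1/((u_1-u_2)(u_1-u_3))$. Comparing coefficients of $t^2$ in $\sum_i\ell_i(t)=1$ and $\sum_iu_i\ell_i(t)=t$ shows that $\by$ is a test vector.

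Now consider the polynomial
\[
h(t)=\sum_{i=1}^3p'(u_i)\,(t-u_i)\,\ell_i(t)^2=Q(\by)\,t^5+\text{terms of lower degree}.
\]
For $i\le3$ it satisfies $h(u_i)=0=p(u_i)$ and $h'(u_i)=p'(u_i)$. Thus $(p-h)'$ vanishes at $u_1,u_2,u_3$ and, by Rolle's theorem, at a point in each of the two gaps between them. Starting from these five zeros, three more applications of Rolle's theorem give two zeros $\xi<\eta$ of $(p-h)^{(4)}$. Since $h^{(4)}$ is affine with slope $120\,Q(\by)$, we obtain
\begin{equation}\label{key}
120\,Q(\by)=\frac{p^{(4)}(\eta)-p^{(4)}(\xi)}{\eta-\xi}.
\end{equation}
If $m=4$, then $p^{(4)}=0$ and $Q(\by)=0$. If $m\ge6$, then $p^{(4)}$ is a positive multiple of the odd power $t^{m-5}$, so $Q(\by)>0$. This proves part (1).

\subsection{Strict inequality}

For part (2), only the case $m=4$, $n\ge4$ of Section~\ref{three} remains. There $p(t)=(t-u_1)(t-u_2)(t-u_3)$, so after relabeling we may assume $u_4=u_1$. Also $p'(u_1)y_1=1$. Hence $\by+\varepsilon(\be_1-\be_4)$ is a test vector, and
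\[
Q\bigl(\by+\varepsilon(\be_1-\be_4)\bigr)=2\varepsilon+2p'(u_1)\varepsilon^2>0
\]
for small $\varepsilon>0$. \qed

\section{Proof of Theorem~\ref{main}}\label{proofmain}

\begin{proof}
By Lemma~\ref{onedirection} and Theorem~\ref{curvature}(1), only the vectors $\pm\bw_j$ can be robust. It remains to test $\bw_j$.

Put $c=-1/(n-1)$. By \eqref{contract} and \eqref{frame},
\[
\cS\bw_j^{m-1}=\bw_j+c^{m-1}\sum_{i\ne j}\bw_i=(1-c^{m-1})\bw_j,
\]
so $\bw_j$ is an eigenvector with $\lambda=1-c^{m-1}>0$. For $\bx\perp\bw_j$, the same equations give
\[
(\cS\bw_j^{m-2})\,\bx=c^{m-2}\sum_{i=1}^n\bw_i\bw_i\T\bx=\kappa c^{m-2}\bx .
\]
Thus $\bJ$ annihilates $\bw_j$ and acts on its orthogonal complement as the scalar
\begin{equation}\label{mu}
\mu=\frac{(m-1)\kappa c^{m-2}}{1-c^{m-1}}=\frac{(-1)^m\,n(m-1)}{(n-1)^{m-1}+(-1)^m}.
\end{equation}
In particular $\rho(\bJ)=|\mu|$. For $(m,n)=(3,3),(3,4),(4,3)$ this equals $2,1,1$ respectively, which proves (1).

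All other pairs have $m+n\ge8$, and for them it suffices to show
\[
(n-1)^{m-1}-1>n(m-1).
\]
Fix $n$. At the smallest allowed $m$, the inequality reads $15>12$ for $n=3$, $26>12$ for $n=4$, and $n(n-2)>2n$ for $n\ge5$. Increasing $m$ by one at least doubles the left side and multiplies the right side by at most $3/2$. This proves (2).
\end{proof}

The landscape theorem of \cite{Wang} follows as well.

\begin{corollary}\label{maxima}
Let $(m,n)\ne(4,3)$. The local maximizers of $f$ on the unit sphere are the vectors $\bw_j$ if $m$ is odd, and the vectors $\pm\bw_j$ if $m$ is even.
\end{corollary}

\begin{proof}
Theorem~\ref{curvature}(2) excludes every critical point other than the $\pm\bw_j$. By \eqref{JH}, the matrix $\bH$ at $\bw_j$ acts on the tangent space as $\lambda(\mu-1)$. This is negative, since $\mu<0$ for odd $m$ and $|\mu|<1$ for even $m$. So $\bw_j$ is a strict local maximizer. The identity $f(-\bx)=(-1)^mf(\bx)$ settles $-\bw_j$.
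\end{proof}

\begin{remark}[Comparison with earlier formulas]
The value $|\mu|$ appears as an upper bound in \cite{MRU} and as the exact spectral radius in \cite{WGZ,Wang}. The number $Q(\by)$ in \eqref{key} is the fifth divided difference of $t^{m-1}$ at $u_1,u_1,u_2,u_2,u_3,u_3$. For $m\ge6$ this is a complete homogeneous symmetric polynomial of even degree $m-6$, so its positivity is also an instance of Hunter's theorem \cite{Hunter}.
\end{remark}

\section{Conclusion and future work}\label{conclusion}

An eigenvector of a regular simplex tensor that is not a frame vector up to sign fails to be robust for a reason visible in two or three of its frame coordinates. Once this is seen, the conjecture reduces to the scalar computation \eqref{mu}.

The test vectors are available because $\sum_i\bw_i=\mathbf 0$ is the only linear relation among the frame vectors. Other equiangular tight frames satisfy more relations, and finding suitable directions for them is a natural next question.

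\appendix
\section{Appendix}

Call a fixed point $\bv$ of $\phi$ \emph{attracting} if the iteration is defined and converges to $\bv$ from every point of some neighborhood of $\bv$ in the unit sphere. The following lemma is not used in the proofs above. It transfers Theorem~\ref{main} to this definition.

\begin{lemma}\label{attract}
For a regular simplex tensor, a fixed point $\bv$ of $\phi$ is attracting if and only if $\rho(\bJ)<1$.
\end{lemma}

\begin{proof}
If $\rho(\bJ)<1$, the symmetric matrix $\bJ$ has norm less than $1$, so $\phi$ is a contraction near $\bv$. Conversely, let $\bv$ be attracting. By Theorem~\ref{main}, it suffices to show that $(m,n)$ is not exceptional and that $\bv$ is a frame vector up to sign. We use that $\phi=\nabla f/\|\nabla f\|$.

\emph{Exceptional pairs.} An attracting point is not a limit of other periodic points. We show that in the three exceptional cases every fixed point is such a limit. The Gram matrix determines the frame up to an orthogonal map, so we may choose coordinates.
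\begin{itemize}
\item For $(4,3)$, three numbers with sum zero satisfy $2\sum_iu_i^4=(\sum_iu_i^2)^2$. Hence $f(\bx)=\frac98\|\bx\|^4$, and $\phi$ is the identity on the circle.
\item For $(3,3)$, take the cube roots of unity in $\mathbb C=\R^2$ as the frame. Then $f(z)=\frac34\operatorname{Re}z^3$, and $\phi(z)=z^{-2}$ on the circle. The periodic points of this map are dense.
\item For $(3,4)$, take the vectors $(\pm1,\pm1,\pm1)/\sqrt3$ with an even number of minus signs. Then $f(\bx)=\frac8{\sqrt3}x_1x_2x_3$, and $\phi(\bx)$ is the normalization of $(x_2x_3,x_1x_3,x_1x_2)$. So $\phi\circ\phi$ is the identity on the open subset $\{f>0\}$ of the sphere, which contains every fixed point.
\end{itemize}

\emph{Other pairs with $m$ even.} Here $f$ is convex. As observed in \cite{KR}, this gives
\[
f(\phi(\bx))-f(\bx)\ge\nabla f(\bx)\T(\phi(\bx)-\bx)=\|\nabla f(\bx)\|-\nabla f(\bx)\T\bx\ge0
\]
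for unit vectors $\bx$. An attracting point is therefore a local maximizer, and Corollary~\ref{maxima} applies.

\emph{Other pairs with $m$ odd.} Suppose that $\bv$ is not a frame vector up to sign. The case of Section~\ref{three} requires even $m$, so Section~\ref{two} gives $i\ne j$ with $u_i=u_j=a$ and $(m-1)a^{m-2}>\alpha>0$. Put $F(\bx)=\cS\bx^{m-1}$ and $g(\bx)=(\bw_i-\bw_j)\T\bx$. By \eqref{contract} and \eqref{frame},
\[
g(\phi(\bx))=\kappa\,\frac{(\bw_i\T\bx)^{m-1}-(\bw_j\T\bx)^{m-1}}{\|F(\bx)\|}=r(\bx)\,g(\bx),
\]
where $r$ is continuous near $\bv$ and $r(\bv)=(m-1)a^{m-2}/\alpha>1$.

Along an orbit converging to $\bv$, the quantity $|g|$ is thus eventually nondecreasing, and it tends to $|g(\bv)|=0$. So it vanishes after finitely many steps. The starting point is then a zero of $g\circ F^k$ for some iterate $F^k$. Each $g\circ F^k$ is a homogeneous polynomial, and it is not identically zero because $F^k(\bw_i)$ is a positive multiple of $\bw_i$. The union of these countably many zero sets has measure zero in the sphere. It cannot contain a neighborhood of $\bv$, which is a contradiction.
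\end{proof}

\end{document}
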